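# Generalization Bounds without Independence: Optimal PAC-Bayes Sample Compression for Adaptively Generated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes sample compression theorem of Leblanc et al. certifies a predictor rebuilt from a few training examples and a continuous message, provided that the examples are i.i.d. We remove this hypothesis. Our theorem bounds the average conditional risk under every joint law of the sample. Its only new term is a log-likelihood ratio evaluated at the retained examples, and on i.i.d. data it gives back the original theorem with a better denominator. We then prove optimality for every family $\mathcal U$ of atomless laws from which examples may be drawn adaptively:

1. If $\mathcal U$ has a finite Shtarkov sum, each retained example costs the logarithm of that sum, and no smaller cost is valid.
2. For arbitrary $\mathcal U$, the theorem attains the worst-case generalization gap up to universal constants.
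3. Compression implies generalization on $\mathcal U$ exactly when an information density associated with $\mathcal U$ has tail $o(1/x)$.

## 1 Introduction

Training data are often produced by a process that reacts to its own past. An active learner chooses where to sample, and a control system revisits states according to earlier observations. Risk certificates for such data cannot assume independence, and often cannot assume that the dependence fades with time.

When the prior over predictors is fixed in advance, martingale arguments handle this situation. Sample compression is harder, because the predictor is built from examples taken anywhere in the sequence. Its loss on an early example then depends on later ones, which may have been generated in response to it. In the extreme case, the last example encodes all the others, and a compression set of size one memorizes the sample.

This paper determines what such dependence costs. We start from the main theorem of Leblanc, Bazinet, D'Amours, Drouin and Germain (2025) and extend it to arbitrary sequences (Section 2). Only the dependence of the retained examples on their own past is charged. We then show that this charge is optimal, family by family (Section 3). The extension has a short proof, and most of the work lies in the optimality results. All proofs are in the appendices.

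**Related works.** Sample compression is due to Littlestone and Warmuth (1986), and Laviolette and Marchand (2005) combined it with PAC-Bayes theory. For i.i.d. data, Hanneke and Kontorovich (2019) proved that the gap $\sqrt{c\ln(m/c)/m}$ is unavoidable when $c$ of $m$ examples are retained.

The closest result we know for dependent data is that of Dagan et al. (2019). They bound the marginal risk of compression schemes under Dobrushin's weak dependence condition. Seldin et al. (2012) prove PAC-Bayes bounds for martingales, with a prior over predictors that is fixed beforehand.

For adaptive adversaries, Haghtalab et al. (2024) treat VC classes under a bounded density condition. Blanchard et al. (2026) show that all VC classes are online learnable against a family $\mathcal U$ if and only if $\mathcal U$ is *generalized smooth*. These results do not cover reconstruction functions, whose range can have infinite VC dimension. We show that generalized smoothness does not suffice for them.

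Our change of measure compares an observed process with one on which we intervene, as in the theory of directed information (Raginsky, 2011). Information densities and maximal leakage, which is the logarithm of a Shtarkov sum, appear in the bounds of Hellström and Durisi (2020) and Esposito et al. (2021). There they measure what an algorithm reveals about the sample. Here they measure what a single example reveals about earlier ones.

## 2 Learning Theory for Dependent Data

**The prediction problem.** Examples lie in a standard Borel space $\mathcal Z$. A *source* generates $S=(z_1,\dots,z_m)$ by drawing each $z_t$ from a Markov kernel $D_t=D_t(\cdot\mid z_1,\dots,z_{t-1})$, defined for every history. Every law on $\mathcal Z^m$ arises in this way. A predictor $h$ incurs a loss $\ell(h,z)\in[0,1]$. The loss at step $t$ may also depend on $z_1,\dots,z_{t-1}$, which we leave implicit. All maps are assumed measurable.

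### 2.1 The PAC-Bayes Sample Compression Framework

**The reconstruction function.** Let $J$ be a collection of proper subsets of $\{1,\dots,m\}$, and let $\Omega$ be a message space. Fix priors $P_J$ and $P_\Omega$ on them. For $\mathbf j\in J$, write $S_{\mathbf j}=(z_t)_{t\in\mathbf j}$ and $n_{\mathbf j}=m-|\mathbf j|$.

A reconstruction function returns a predictor $h=\mathcal R(\mathbf j,S_{\mathbf j},\omega)$. We allow it to read the indices $\mathbf j$, as if each example carried its arrival time. The empirical loss and the *average conditional risk* of $h$ are
$$
\widehat{\mathcal L}_{\mathbf j}(\omega)=\frac1{n_{\mathbf j}}\sum_{t\notin\mathbf j}\ell(h,z_t),
\qquad
\mathcal L_{\mathbf j}(\omega)=\frac1{n_{\mathbf j}}\sum_{t\notin\mathbf j}\int\ell(h,z)\,D_t(dz).
$$
Their averages over $\omega\sim Q$ are written $\widehat{\mathcal L}_{\mathbf j}(Q)$ and $\mathcal L_{\mathbf j}(Q)$. If $S\sim D^m$ and the loss does not depend on the past, then $\mathcal L_{\mathbf j}(\omega)$ is the usual risk $\mathcal L_D(h)$. We call this the i.i.d. setting.

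**Known result.** The theorem that we strengthen is the following.

**Theorem 2.1** (Leblanc et al., 2025, Theorem 2.4). *In the i.i.d. setting, let $\Delta$ be a convex comparator on $[0,1]^2$. With probability at least $1-\delta$, for all $\mathbf j\in J$ and all $Q$ over $\Omega$,*
$$
\Delta\big(\widehat{\mathcal L}_{\mathbf j}(Q),\mathcal L_{\mathbf j}(Q)\big)\le\frac{1}{m-\max_{\mathbf j'\in J}|\mathbf j'|}\left[\mathrm{KL}(Q\|P_\Omega)+\ln\frac{\mathcal A_\Delta}{P_J(\mathbf j)\delta}\right],
$$
*where $\mathcal A_\Delta=\sum_{\mathbf j}P_J(\mathbf j)\,\mathbb E F_{\mathbf j}(S)$ and*
$$
F_{\mathbf j}(S)=\mathbb E_{\omega\sim P_\Omega}\exp\Big(n_{\mathbf j}\,\Delta\big(\widehat{\mathcal L}_{\mathbf j}(\omega),\mathcal L_{\mathbf j}(\omega)\big)\Big).
$$

### 2.2 A Framework for Arbitrary Sources

Theorem 2.1 puts a prior on the positions of the retained examples. We also put one on their contents.

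Before seeing the data, fix *reference* probability measures $\nu_1,\dots,\nu_m$ on $\mathcal Z$. Also fix weights $w_{\mathbf j}:\mathcal Z^{|\mathbf j|}\to[0,\infty)$ with integral at most $1$ under $\bigotimes_{t\in\mathbf j}\nu_t$. Except in Corollary 2.4, our applications take $w_{\mathbf j}=1$.

Throughout, $d\nu/dD$ denotes the density of the part of $\nu$ that is absolutely continuous with respect to $D$. For kernels on standard Borel spaces, it can be chosen jointly measurable. Define
$$
i_t=-\ln\frac{d\nu_t}{dD_t}(z_t),\qquad
\iota_{\mathbf j}=\sum_{t\in\mathbf j}i_t-\ln w_{\mathbf j}(S_{\mathbf j})\in(-\infty,\infty].
$$

Let $\mathbb E^{\mathbf j}$ denote expectation under the following *planted* process. First draw $S_{\mathbf j}\sim\bigotimes_{t\in\mathbf j}\nu_t$. Then draw the other examples, in increasing order of $t$, from $D_t(\cdot\mid z_1,\dots,z_{t-1})$.

**Theorem 2.2** (PAC-Bayes sample compression for arbitrary sources). *For any source, any reconstruction function, any convex $\Delta:[0,1]^2\to(-\infty,\infty]$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, for all $\mathbf j\in J$ and all $Q$ over $\Omega$,*
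$$
\Delta\big(\widehat{\mathcal L}_{\mathbf j}(Q),\mathcal L_{\mathbf j}(Q)\big)\le\frac{1}{m-|\mathbf j|}\left[\mathrm{KL}(Q\|P_\Omega)+\iota_{\mathbf j}+\ln\frac{\mathcal A_\Delta}{P_J(\mathbf j)\delta}\right],
$$
*where $\mathcal A_\Delta=\sum_{\mathbf j}P_J(\mathbf j)\,\mathbb E^{\mathbf j}\big[w_{\mathbf j}(S_{\mathbf j})F_{\mathbf j}(S)\big]$.*

In the i.i.d. setting, take $\nu_t=D$ and $w_{\mathbf j}=1$. Then $\iota_{\mathbf j}=0$, and the two definitions of $\mathcal A_\Delta$ coincide. Theorem 2.2 therefore implies Theorem 2.1 whenever the bracket is nonnegative, as it is in all the usual corollaries.

The penalty can vanish even when dependence is strong. Let $z_1$ be uniform on $[0,1]$. For $t\ge2$, let $z_t$ be uniform on the half of $[0,1]$ selected by the $t$-th binary digit of $z_1$. The mutual information between $z_1$ and the rest of the sample is $(m-1)\ln2$. With uniform references, however, $\iota_{\{1\}}=0$, and $\iota_{\mathbf j}\le|\mathbf j|\ln 2$ for every $\mathbf j$.

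**Bound computation.** Let $\mathrm{kl}$ be the binary relative entropy, and let $\mathrm{kl}_+(q,p)$ equal $\mathrm{kl}(q,p)$ if $q<p$ and $0$ otherwise. The comparator of Catoni (2007) is
$$
\Delta_\lambda(q,p)=-\ln(1-p+pe^{-\lambda})-\lambda q .
$$

**Corollary 2.3** (Explicit certificates). *Write $q=\widehat{\mathcal L}_{\mathbf j}(Q)$, $p=\mathcal L_{\mathbf j}(Q)$ and $C=\mathrm{KL}(Q\|P_\Omega)+\iota_{\mathbf j}+\ln\frac1{P_J(\mathbf j)\delta}$. Each of the following holds with probability at least $1-\delta$, for all $\mathbf j$ and $Q$.*

- *(a) For a fixed $\lambda>0$, $\ n_{\mathbf j}\Delta_\lambda(q,p)\le C$.*
- *(b) If $q=0$, then $-n_{\mathbf j}\ln(1-p)\le C$.*
- *(c) $n_{\mathbf j}\,\mathrm{kl}_+\big(q,\min\{p,1-\frac1m\}\big)\le C+\ln\big(4+\sqrt m\ln(2m)\big)$.*
- *(d) If each predictor has the same conditional mean loss at all steps and histories, then $n_{\mathbf j}\,\mathrm{kl}(q,p)\le C+\ln(2\sqrt m)$.*

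**An example: adaptive importance sampling.** Suppose that the target is a fixed law $D$, and that the learner samples from adaptively chosen laws $D_t\gg D$ with known weights $\rho_t=dD/dD_t\le1/\kappa$. Apply (d) with $\nu_t=D$ and the loss $\kappa\rho_t\ell$. Then $p=\kappa\,\mathbb E_Q\mathcal L_D(h)$ and $\iota_{\mathbf j}=-\sum_{t\in\mathbf j}\ln\rho_t(z_t)$. This is a fully observable certificate for the ordinary risk.

**Another example: high-scoring examples.** The penalty can be negative, so Theorem 2.2 also gains in the i.i.d. setting. Fix score functions $s_1,\dots,s_c:\mathcal Z\to\mathbb R$ with $c<m$. Define the ranks $r_k(t)=|\{t':s_k(z_{t'})\ge s_k(z_t)\}|$.

**Corollary 2.4** (Rank bound). *In the i.i.d. setting, fix a bounded nonincreasing probability density $g$ on $[0,\infty)$. With probability at least $1-2\delta$, for all $\mathbf j=\{t_1,\dots,t_c\}$ with distinct $t_k$ and all $Q$,*
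$$
(m-c)\,\mathrm{kl}\big(\widehat{\mathcal L}_{\mathbf j}(Q),\mathcal L_{\mathbf j}(Q)\big)\le \mathrm{KL}(Q\|P_\Omega)-\sum_{k=1}^c\ln g\Big(4r_k(t_k)+2\ln\frac c\delta\Big)+\ln\frac{2\sqrt m}\delta .
$$

For ranks at most $r$, a uniform $g$ replaces the term $\ln\binom mc$ of Theorem 2.1 by $c\ln(4r+2\ln(c/\delta))$, which does not depend on $m$. For rank-one selection without messages, such a saving is already known from stable compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021).

The disintegrated bound of Leblanc et al. (their Theorem 2.5) extends as well. Below, $\mathrm D_\alpha$ is the Rényi divergence.

**Theorem 2.5** (Disintegrated bound for arbitrary sources). *Fix $\alpha>1$. Let $(\mathbf j,Q)$ be a function of $S$, and draw $\omega\sim Q$. With probability at least $1-\delta$ over $(S,\omega)$,*
$$
n_{\mathbf j}\,\Delta\big(\widehat{\mathcal L}_{\mathbf j}(\omega),\mathcal L_{\mathbf j}(\omega)\big)\le \mathrm D_\alpha(Q\|P_\Omega)+\iota_{\mathbf j}+\ln\frac{\mathcal A_\Delta}{P_J(\mathbf j)}+\frac{\alpha}{\alpha-1}\ln\frac1\delta .
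$$

## 3 Optimal Bounds for Constrained Sources

**The constrained prediction problem.** Let $\mathcal U$ be a nonempty family of laws on $\mathcal Z$. A *$\mathcal U$-source* satisfies $D_t\in\mathcal U$ for every $t$ and every history, and is otherwise arbitrary. A *list* is a finite sequence $D^1,\dots,D^K\in\mathcal U$, with repetitions allowed.

In the lower bounds, we choose predictors whose losses are indicators of subsets of $\mathcal Z$. These are zero-one losses when $\mathcal Z$ is viewed as an input space with a constant label.

### 3.1 Families with a Finite Shtarkov Sum

The sum of Shtarkov (1987) is
$$
\mathrm{Sh}(\mathcal U)=\sup\sum_{k=1}^K D^k(A_k),
$$
where the supremum is over lists and measurable partitions $A_1,\dots,A_K$ of $\mathcal Z$.

**Theorem 3.1** (Exact cost of a retained example).

*(a) If $\mathrm{Sh}(\mathcal U)<\infty$, then Corollary 2.3 holds for every $\mathcal U$-source with $|\mathbf j|\ln\mathrm{Sh}(\mathcal U)$ in place of $\iota_{\mathbf j}$. In particular, without messages and with $s=\mathrm{Sh}(\mathcal U)$, the following holds with probability at least $1-\delta$: every $\mathbf j$ of size $c$ with $\widehat{\mathcal L}_{\mathbf j}=0$ satisfies*
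$$
-(m-c)\ln(1-\mathcal L_{\mathbf j})\le\ln\binom mc+c\ln s+\ln\frac1\delta. \tag{1}
$$

*(b) Let $\mathcal U$ consist of atomless laws, let $c\ge1$, and let $0<s<\mathrm{Sh}(\mathcal U)$. There is $\delta\in(0,1)$ such that, for all large $m$, some $\mathcal U$-source and reconstruction function violate the guarantee (1) with probability greater than $\delta$.*

**Examples.** The $\sigma$-smooth family $\{D:D\le\nu/\sigma\}$, with $\nu$ atomless, has $\mathrm{Sh}=1/\sigma$. As a second example, let $z_t\in\mathbb R^d$ be standard Gaussian noise plus any function of the past with values in $[-r,r]^d$. The corresponding family has $\mathrm{Sh}=(1+2r/\sqrt{2\pi})^d$. Neither family forces any mixing.

### 3.2 Arbitrary Families

When the Shtarkov sum is infinite, or is dominated by rare events, a finer quantity is needed. Given a list, set
$$
\bar D=\frac1K\sum_kD^k,\qquad f_k=\frac{dD^k}{d\bar D},
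$$
with versions satisfying $\frac1K\sum_kf_k=1$ everywhere. The *information density* of the list is the random variable $I=\ln f_k(z)$, where $k$ is uniform and $z\sim D^k$.

**Definition 3.2** (Selection capacity). $\Gamma_{\mathcal U}(m,c,\delta)\in[0,\infty]$ is the infimum of the numbers $B\ge0$ such that, for every list, independent copies $I_1,\dots,I_m$ of $I$ satisfy
$$
\Pr\Big(\max_{|\mathbf j|\le c}\sum_{t\in\mathbf j}I_t>B\Big)\le\delta .
$$

A finite infimum is attained. The definition involves only independent variables, yet it controls every adaptive source through a single reference measure. For the rest of this section, let $1\le c\le m/4$ and $0<\delta\le1/16$, and write $\Gamma=\Gamma_{\mathcal U}(m,c,\delta)$.

**Theorem 3.3** (Existence of a reference measure). *If $\Gamma<\infty$, there is a finite mixture $\nu$ of members of $\mathcal U$ such that, with $\nu_t=\nu$, every $\mathcal U$-source satisfies*
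$$
\Pr\left(\max_{|\mathbf j|\le c}\sum_{t\in\mathbf j}i_t>33\Big(\Gamma+c\ln\frac{em}c+\ln\frac1\delta\Big)\right)\le14\delta .
$$

For a message budget $b\ge0$, define
$$
\mathrm{Gap}=\sup_{|\mathbf j|\le c,\ \mathrm{KL}(Q\|P_\Omega)\le b}\big(\mathcal L_{\mathbf j}(Q)-\widehat{\mathcal L}_{\mathbf j}(Q)\big),
\qquad
\Phi=b+c\ln\frac{em}c+\ln\frac1\delta+\Gamma .
$$

**Theorem 3.4** (Worst-case gap for every family).

*(a) For every $\mathcal U$-source, loss, reconstruction function and message prior,*
$$
\Pr\big(\mathrm{Gap}>5\sqrt{\Phi/m}\big)\le15\delta .
$$

*(b) If $\mathcal U$ consists of atomless laws, then for some $\mathcal U$-source, binary loss, reconstruction function and message prior,*
$$
\Pr\Big(\mathrm{Gap}\ge\tfrac1{44}\min\big\{1,\sqrt{\Phi/m}\big\}\Big)\ge\frac{\delta}{128}.
$$

Part (a) is an instance of Theorem 2.2. With a suitable reference, that theorem is therefore optimal for each atomless family, up to universal factors in the gap and in $\delta$. This holds simultaneously in $m$, $c$, $b$ and $\delta$.

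Say that *compression implies generalization on $\mathcal U$* if, for all fixed $c$, $b$ and $\varepsilon>0$, we have $\Pr(\mathrm{Gap}>\varepsilon)\to0$ as $m\to\infty$, uniformly over the choices in (a). Let $\tau_{\mathcal U}(x)$ be the supremum of $\Pr(I>x)$ over all lists.

**Corollary 3.5** (Characterization). *For a family of atomless laws, compression implies generalization if and only if $x\,\tau_{\mathcal U}(x)\to0$ as $x\to\infty$. If this condition fails, generalization already fails for $c=1$ and $b=0$.*

**An example: bounded divergence is not enough.** Let $\nu$ be uniform on $[0,1]$. Let $\mathcal U$ consist of the laws
$$
(1-\tfrac1r)\,\nu+\tfrac1r\,\nu(\cdot\mid A),
$$
where $r\ge2$ is an integer and $A$ is a dyadic interval of length $2^{-r}$. By convexity, $\mathrm{KL}(D\|\nu)\le\ln2$ for all $D\in\mathcal U$. Also $\sup_{D\in\mathcal U}D(E)\to0$ as $\nu(E)\to0$, so $\mathcal U$ is generalized smooth.

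However, the list of the $2^r$ laws at level $r$ shows that $\tau_{\mathcal U}(r\ln2-\ln r)\ge1/r$. Thus one retained example can overfit by a constant, although every VC class is online learnable against $\mathcal U$.

## 4 Conclusion

PAC-Bayes sample compression remains valid without independence once each retained example pays for its dependence on the past. For every atomless family, this payment gives the worst-case gap up to constants. When the Shtarkov sum is finite, the cost per example is exact.

Three limitations remain. The certified quantity is the average conditional risk, which is a fixed target risk only with further structure, such as importance weighting. Evaluating the certificate requires either the likelihood ratios or a known family $\mathcal U$. Finally, Theorem 3.4 concerns the additive gap, and we have not determined the optimal rate at zero empirical loss for families with an infinite Shtarkov sum.

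## Appendix A. Proofs of Theorems 2.2 and 2.5

For every $F\ge0$ on $\mathcal Z^m$,
$$
\mathbb E\Big[F(S)\prod_{t\in\mathbf j}\frac{d\nu_t}{dD_t}(z_t)\Big]\le\mathbb E^{\mathbf j}F(S). \tag{2}
$$
To see this, write the left side as an iterated integral over $z_1,\dots,z_m$. At an index $t\in\mathbf j$, the integrating measure is $(d\nu_t/dD_t)\,D_t\le\nu_t$. Replace it by $\nu_t$. Since $\nu_t$ does not depend on the history, Tonelli's theorem moves these integrals to the outside. The result is the right side of (2).

We may assume that $\mathcal A_\Delta<\infty$. Set
$$
M=\sum_{\mathbf j}P_J(\mathbf j)\,e^{-\iota_{\mathbf j}}F_{\mathbf j}(S).
$$
By (2), $\mathbb EM\le\mathcal A_\Delta$. The bounds are read as vacuous when $P_J(\mathbf j)=0$, or when $\iota_{\mathbf j}$ or the divergence is infinite.

*Proof of Theorem 2.2.* By Markov's inequality, $M\le\mathcal A_\Delta/\delta$ with probability at least $1-\delta$. On this event, every $\mathbf j$ satisfies
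$$
\ln F_{\mathbf j}(S)\le\iota_{\mathbf j}+\ln\frac{\mathcal A_\Delta}{P_J(\mathbf j)\delta}.
$$
Jensen's inequality and the Donsker–Varadhan inequality give
$$
n_{\mathbf j}\Delta\big(\widehat{\mathcal L}_{\mathbf j}(Q),\mathcal L_{\mathbf j}(Q)\big)\le\mathrm{KL}(Q\|P_\Omega)+\ln F_{\mathbf j}(S).
$$
Combining the two displays proves the theorem. ∎

*Proof of Theorem 2.5.* Let $\beta=(\alpha-1)/\alpha$, and let $G(\omega)$ be the left side of the claim. Hölder's inequality, used as in Bégin et al. (2016), gives
$$
\mathbb E_{\omega\sim Q}\,e^{\beta G(\omega)}\le e^{\beta\mathrm D_\alpha(Q\|P_\Omega)}F_{\mathbf j}(S)^\beta .
$$
Hence $Y=G(\omega)-\mathrm D_\alpha(Q\|P_\Omega)-\iota_{\mathbf j}-\ln(\mathcal A_\Delta/P_J(\mathbf j))$ satisfies $\mathbb Ee^{\beta Y}\le\mathbb E(M/\mathcal A_\Delta)^\beta\le1$. Markov's inequality concludes. ∎

## Appendix B. Corollaries of Theorem 2.2

*Proof of Corollary 2.3.* Under the planted process, condition on $S_{\mathbf j}$ and $\omega$. The predictor $h$ is then fixed. For $t\notin\mathbf j$, the loss $\ell_t=\ell(h,z_t)$ has conditional mean $p_t=\int\ell(h,\cdot)\,dD_t$ given the earlier examples. Since $w_{\mathbf j}$ has integral at most $1$, any constant bound on the conditional exponential moment also bounds $\mathcal A_\Delta$.

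(a) On $[0,1]$ we have $e^{-\lambda x}\le1-x+xe^{-\lambda}$. Therefore
$$
\prod_{t\notin\mathbf j}\frac{e^{-\lambda\ell_t}}{1-p_t+p_te^{-\lambda}}=\exp\sum_{t\notin\mathbf j}\Delta_\lambda(\ell_t,p_t)
$$
has mean at most $1$. By convexity of $\Delta_\lambda$, it follows that $\mathcal A_{\Delta_\lambda}\le1$.

(b) The events on which (a) fails for some $(\mathbf j,Q)$ with $q=0$ increase with $\lambda$, and each has outer probability at most $\delta$. Let $\lambda\to\infty$.

(c) Let $\lambda_k=4k/\sqrt m$ for $0\le k\le N=\lceil\sqrt m\ln(2m^2)/4\rceil$. The comparator $\Delta=\max_k\Delta_{\lambda_k}$ is convex, nonnegative and nondecreasing in $p$, and $\mathcal A_\Delta\le N+1$.

Fix $q<p\le1-1/m$. On $[0,\infty)$, the map $\lambda\mapsto\Delta_\lambda(q,p)$ has supremum $\mathrm{kl}(q,p)$ and second derivative in $[-1/4,0]$. If its maximizer is at most $\lambda_N$, the nearest grid point loses at most $\frac18(2/\sqrt m)^2=\frac1{2m}$. Otherwise, $\lambda_N$ loses at most
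$$
\ln\Big(1+\frac{pe^{-\lambda_N}}{1-p}\Big)\le\frac1{2m}.
$$
It remains to note that $e^{1/2}(N+1)\le4+\sqrt m\ln(2m)$.

(d) Suppose that $X_1,\dots,X_n\in[0,1]$ all have conditional mean $p$ given their predecessors. Then $\mathbb Ee^{n\,\mathrm{kl}(\bar X,p)}$ is at most its value for i.i.d. Bernoulli variables (Seldin et al., 2012). That value is at most $2\sqrt n$ (Maurer, 2004; Germain et al., 2015, Lemma 19). Hence $\mathcal A_{\mathrm{kl}}\le2\sqrt m$. ∎

*Proof of Corollary 2.4.* Let $u_k(z)=D\{z':s_k(z')\ge s_k(z)\}$. Since $D(u_k\le x)\le x$ and $g$ is nonincreasing, the function $v_k=m\,g(mu_k)$ has integral at most $1$ under $D$.

Take $\nu_t=D$, and let $P_J$ be uniform on sets of size $c$. Let $w_{\mathbf j}(S_{\mathbf j})$ be the average of $\prod_kv_k(z_{t_k})$ over the $c!$ orderings of $\mathbf j$. Since $c!\binom mc\le m^c$, every ordering satisfies
$$
P_J(\mathbf j)\,w_{\mathbf j}(S_{\mathbf j})\ge\prod_kg\big(mu_k(z_{t_k})\big).
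$$
Set $x_r=4r+2\ln(c/\delta)$. By Corollary 2.3(d), it suffices to show that, with probability at least $1-\delta$, we have $mu_k(z_t)\le x_{r_k(t)}$ for all $k$ and $t$.

Fix $k$, and represent the scores as $G(U_1),\dots,G(U_m)$, with $G$ nonincreasing and the $U_t$ i.i.d. uniform. The set $\{x:G(x)\ge s_k(z_t)\}$ is an initial interval of length $u_k(z_t)$. So if $r_k(t)=r$ and $mu_k(z_t)>x_r$, then $x_r<m$ and at most $r$ of the uniforms lie in $[0,x_r/m]$. By the Chernoff bound, this has probability at most
$$
e^{r-(1-1/e)x_r}\le e^{-r}\delta/c .
$$
Summing over $r\ge1$ and over $k$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.1

Both lower bounds use the convexity theorem of Lyapunov (1940), in the following form. Given finitely many atomless finite measures, any measurable set can be split into finitely many pieces that carry prescribed proportions of it under all the measures at once. Applying this to each level set of a map gives the next lemma.

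**Lemma C.1.** *Let $D^1,\dots,D^K$ be atomless, let $\chi$ be a finite-valued map on $\mathcal Z$, and let $\pi$ be a law on a finite set. There is a map $\xi$ on $\mathcal Z$ that, under every $D^k$, has law $\pi$ and is independent of $\chi$.*

*Proof of (a).* To a list, associate the measure $(\max_kf_k)\bar D$. Its mass is the largest value of $\sum_kD^k(A_k)$ over partitions. Take nested lists whose masses tend to $\mathrm{Sh}(\mathcal U)$, and let $\mu$ be the increasing limit of their measures.

Every $D\in\mathcal U$ satisfies $D\le\mu$. Otherwise, adding $D$ to these lists would eventually give a mass above $\mathrm{Sh}(\mathcal U)$. With $\nu_t=\mu/\mathrm{Sh}(\mathcal U)$, we get $i_t\le\ln\mathrm{Sh}(\mathcal U)$ almost surely. Inequality (1) is then Corollary 2.3(b) with a uniform $P_J$. ∎

*Proof of (b).* Choose a list and a partition with $s'=\sum_kD^k(A_k)>s$, and set $\chi=k$ on $A_k$. Choose $y>0$ so small that $e^{-ys'}(s')^c>s^c$. Then choose $\delta$ with
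$$
\frac{(ys)^c}{c!}<\delta<e^{-ys'}\frac{(ys')^c}{c!}.
$$
For large $m$, define $r$ by $(1-r)^m=y/m$. Put $n=\lceil m/\sqrt{\ln m}\rceil$ and $\beta=(1-r)^n$. Then $n/m\to0$ and $\beta\to0$.

**The predictors.** By Lemma C.1, there are bits $\xi_{t,k}(z)$, for $t\le m$ and $k\le K$, that under every law in the list are i.i.d. Bernoulli$(r)$ and independent of $\chi$. The predictor $\mathcal R(\mathbf j,S_{\mathbf j})$ errs on $z$ exactly when $\xi_{t,\chi(z_t)}(z)=1$ for some $t\in\mathbf j$. For $|\mathbf j|=c$, its risk under every law in the list is $p=1-(1-r)^c$.

**The source.** Draw the first $n$ examples from $D^1$. Call $(t,k)$ *alive* if $\xi_{t,k}$ vanishes on all of them. For $t>n$, let $k_t$ be the least $k$ with $(t,k)$ alive, or $1$ if there is none. Draw $z_t\sim D^{k_t}$.

**The probability of failure.** Call $t>n$ *good* if $\chi(z_t)=k_t$ and $\xi_{t,k_t}$ vanishes on the whole sample.

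All the bits $\xi_{t,k}(z_u)$ are i.i.d. Given these bits, the values $\chi(z_t)$ are independent, and the law of $\chi(z_t)$ depends only on the bits with first index $t$. The events that $t$ is good are therefore independent. Each has probability
$$
\gamma=(1-r)^{m-n}\sum_k(1-\beta)^{k-1}\beta\,D^k(A_k)=\frac ym\big(s'+o(1)\big).
$$
So the number of good indices converges in law to a Poisson variable of mean $ys'$. For large $m$, it is at least $c$ with probability greater than $\delta$.

Any $c$ good indices give a predictor with zero empirical loss and risk $p$. On the other hand,
$$
\binom mc s^c(1-p)^{m-c}=\binom mcs^c\Big(\frac ym\Big)^{c(m-c)/m}\longrightarrow\frac{(ys)^c}{c!}<\delta .
$$
This predictor therefore violates (1) for large $m$. ∎

## Appendix D. Proof of Theorem 3.3

The reference is built greedily, in the spirit of Feinstein (1954) and of Blanchard et al. (2026). To obtain the right order, we first turn Definition 3.2 into a bound on the mean of one bounded function, which then drives the greedy choice. Set
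$$
a=\frac\Gamma c+\ln\frac mc,\qquad H=\Gamma+2c+2\ln\frac1\delta,\qquad\eta=2\delta,
$$
and fix an integer $K\ge2e^{a+H}$. For a finite measure $\mu$ and a law $D$, let
$$
X[\mu,D](z)=\left(-\ln\Big(\frac{d\mu}{dD}(z)+\frac1K\Big)-a\right)_+ .
$$
This quantity is nonincreasing in $\mu$, $D$-almost everywhere.

**Step 1: comparing each law with its predecessors.** Take any list of length $K$, and put $\mu_k=(D^1+\dots+D^k)/K$, with $\mu_0=0$. Draw $k$ uniformly and $z\sim D^k$. Define
$$
X=X[\mu_{k-1},D^k](z),\qquad V=-\ln\frac{f_1(z)+\dots+f_k(z)}K .
$$
Then
$$
X=(I+V-a)_+\le(I-\Gamma/c)_++Y,\qquad\text{where } Y=\big(V-\ln(m/c)\big)_+ .
$$
For fixed $z$, the indices $k$ with $V\ge v$ form an initial segment, over which $\sum_k f_k(z)/K\le e^{-v}$. Integrating against $\bar D$ gives $\Pr(V\ge v)\le e^{-v}$. Hence $\Pr(Y>y)\le(c/m)e^{-y}$, and $\mathbb Ee^{Y/2}\le1+c/m$.

Now take $m$ independent copies. By Markov's inequality, $\sum_tY_t\le2c+2\ln(1/\delta)$ with probability at least $1-\delta$. Also, with probability at least $1-\delta$, every sum of at most $c$ of the $I_t$ is at most $\Gamma$. In that case fewer than $c$ of them exceed $\Gamma/c$, so $\sum_t(I_t-\Gamma/c)_+\le\Gamma$. Therefore
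$$
\Pr\Big(\sum_{t=1}^mX_t>H\Big)\le\eta. \tag{3}
$$

**Step 2: a single mean constraint.** By (3) and independence,
$$
m\Pr(X>H)\le-\ln(1-\eta)\le2\eta .
$$
Let $\Sigma=\sum_t\min(X_t,H)$. We use the stopping argument of Hoffmann-Jørgensen (1974). When a partial sum of $\Sigma$ first exceeds $H$, it is at most $2H$, and the remaining terms are independent of the earlier ones. By (3) and induction, $\Pr(\Sigma>2rH)\le\eta^r$ for every integer $r\ge0$.

With $\theta=\ln(1/\eta)/(4H)$, and because $\eta\le1/4$,
$$
\mathbb Ee^{\theta\Sigma}\le\sum_{r\ge0}\eta^r\eta^{-(r+1)/2}=\frac{\eta^{-1/2}}{1-\eta^{1/2}}\le\frac1\eta .
$$
Thus $\mathbb Ee^{\theta\min(X,H)}\le1+u$, where $u=\eta^{-1/m}-1$. Define
$$
\varphi(x)=\frac m{2\eta}\mathbf 1\{x>H\}+\frac{e^{\theta\min(x,H)}-1}u .
$$
On $[0,\infty)$, this function is bounded, nonnegative and nondecreasing, and it does not depend on the list. We have shown that $\mathbb E\varphi(X)\le2$ for every list of length $K$.

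**Step 3: the greedy list.** For $k=1,\dots,K$ in turn, define
$$
\psi_k(D)=\int\varphi\big(X[\mu_{k-1},D]\big)\,dD,
$$
and choose $D^k\in\mathcal U$ with $\psi_k(D^k)\ge\sup_{\mathcal U}\psi_k-1$. By Step 2, the average of the numbers $\psi_k(D^k)$ is at most $2$. So $\sup_{\mathcal U}\psi_k\le3$ for some $k$. Let $\nu=\mu_K$. Since $\nu\ge\mu_{k-1}$,
$$
\int\varphi\big(X[\nu,D]\big)\,dD\le3\qquad\text{for all }D\in\mathcal U. \tag{4}
$$

**Step 4: adaptive sources.** For a $\mathcal U$-source, let $X'_t=X[\nu,D_t](z_t)$. By (4), conditionally on any history,
$$
\Pr(X'_t>H)\le\frac{6\eta}m,\qquad\mathbb Ee^{\theta\min(X'_t,H)}\le1+3u\le\eta^{-3/m}.
$$
The second bound gives
$$
\Pr\Big(\sum_t\min(X'_t,H)>16H\Big)\le\eta^{-3}\eta^4=\eta .
$$
Hence, with probability at least $1-7\eta=1-14\delta$, all $X'_t$ are at most $H$ and their sum is at most $16H$. On this event,
$$
\frac{d\nu}{dD_t}(z_t)\ge e^{-a-X'_t}-\frac1K\ge\frac12e^{-a-X'_t}.
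$$
Every $\mathbf j$ of size at most $c$ then satisfies
$$
\sum_{t\in\mathbf j}i_t\le c(a+\ln2)+16H=17\Gamma+c\ln\frac{2m}c+32c+32\ln\frac1\delta .
$$
This is at most the stated threshold. ∎

## Appendix E. Proof and Corollary of Theorem 3.4

### E.1 Upper Bound

Assume that $\Gamma<\infty$, as otherwise there is nothing to prove. Use the reference of Theorem 3.3. Let $P_J$ be uniform on the sets of size at most $c$, of which there are at most $(em/c)^c$.

Hoeffding's lemma gives $\Delta_\lambda(q,p)\ge\lambda(p-q)-\lambda^2/8$. Also $n_{\mathbf j}\ge3m/4$. By Corollary 2.3(a) and Theorem 3.3, with probability at least $1-15\delta$,
$$
\mathrm{Gap}\le\frac\lambda8+\frac{34\,\Phi}{\lambda\cdot3m/4}.
$$
The minimizing $\lambda$ does not depend on the data. It gives $\mathrm{Gap}\le\sqrt{68\Phi/(3m)}\le5\sqrt{\Phi/m}$. ∎

### E.2 Lower Bound

The source finds a predictor that overfits the first half of the sample, then uses the second half to pass its description to $\mathcal R$. Hanneke and Kontorovich (2019) encode a predictor in a compression set in the i.i.d. case. Here the source also takes part in the encoding.

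Let $n=\lfloor m/2\rfloor\ge m/3$, and call the indices $t>n$ *late*. A *$d$-bit code* consists of:

- a list, a finite-valued map $\chi$ on $\mathcal Z$, and a message set $\Omega$ with $|\Omega|\le e^b$;
- an index $k_t(v)$ in the list for each word $v\in\{\pm1\}^d$ and each late $t$;
- a decoder that maps $\big(\mathbf j,(\chi(z_t))_{t\in\mathbf j},\omega\big)$ to a word.

Draw $v$ uniformly, and then draw $z_t\sim D^{k_t(v)}$ independently for late $t$. The code *succeeds* if some set of at most $c$ late indices, together with some message, decodes to $v$.

**Step 1: constructing a code.** If $\Gamma>0$, choose $B\in[0,\Gamma)$ with $B\ge\min(\Gamma,m)-1$. If $\Gamma=0$, put $B=0$. Let
$$
\Lambda=\max\Big\{b,\ \ln\frac1\delta,\ \frac c4\ln\frac{em}c,\ \frac B2-\ln4\Big\},\qquad d=\min\big\{n,\lfloor\Lambda/\ln2\rfloor\big\}.
$$
Since $\Lambda\ge\ln16$, we have $\lfloor\Lambda/\ln2\rfloor\ge\Lambda$ and $\min(\Gamma,m)\le2\Lambda+2\ln4+1\le4\Lambda$. Hence $\min(\Phi,m)\le10\Lambda$, and
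$$
d\ge\min(\Phi,m)/10. \tag{5}
$$

We claim that some $d$-bit code succeeds with probability at least $\delta/4$. Note that $2^d\le e^\Lambda$, and consider which term attains $\Lambda$.

1. If $\Lambda=b$, the message is the word itself.
2. If $\Lambda=\ln(1/\delta)$, a constant decoder succeeds with probability $2^{-d}\ge\delta$.
3. If $\Lambda=\frac c4\ln\frac{em}c$, then $2^d\le(m/2c)^c\le\binom{m-n}c$, because $m/c\ge4$. The word is encoded in $\mathbf j$.
4. If $\Lambda=B/2-\ln4$, then $B<\Gamma$, and we use random coding (Shannon, 1957) as follows.

Choose a list for which $\max_{|\mathbf j|\le c}\sum_{t\in\mathbf j}I_t$ exceeds $B$ with probability greater than $\delta$. This maximum is at most the sum of the corresponding maxima over the two halves, and the late half is at least as long as the first. So the maximum over late indices exceeds $B/2$ with probability greater than $\delta/2$.

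Set $\tilde f_k=\lfloor2cf_k\rfloor/(2c)$ and $\chi=(\tilde f_k)_{k\le K}$. This map is finite-valued because $f_k\le K$. Draw all the indices $k_t(v)$ independently and uniformly. The decoder returns a word $v'$ that maximizes the score $\prod_{t\in\mathbf j}\tilde f_{k_t(v')}(z_t)$.

Condition on the true word, its indices and the examples. With probability greater than $\delta/2$, some late $\mathbf j$ with $|\mathbf j|\le c$ has $\sum_{t\in\mathbf j}I_t>B/2$. Fix such a set and discard its nonpositive terms. For this set, the score of the true word exceeds
$$
\Big(1-\frac1{2c}\Big)^ce^{B/2}\ge\frac12e^{B/2}.
$$
The indices of every other word are still independent and uniform, so its score has conditional mean at most $1$. By Markov's inequality, some other word reaches $\frac12e^{B/2}$ with probability at most $2^{d+1}e^{-B/2}\le1/2$.

The average success probability is thus at least $\delta/4$, and some fixed choice of the indices attains it. This proves the claim.

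**Step 2: from the code to overfitting.** By Lemma C.1, there is a map
$$
\xi=(\kappa,y,\epsilon):\mathcal Z\to\{1,\dots,d\}\times\{\pm1\}\times\{\pm1\}^d
$$
that is uniform and independent of $\chi$ under every law in the list. For each word $v$, let $h_v$ have loss $\mathbf 1\{y(z)\ne v_{\kappa(z)}\}$. Its risk is $1/2$ under every law in the list.

The reconstruction function returns $h_v$ for the decoded word $v$, and returns a fixed predictor when $\mathbf j$ is not contained in the late indices. The prior $P_\Omega$ is uniform, so every Dirac posterior has divergence at most $b$.

The source draws the first $n$ examples from $D^1$. Define
$$
T_i=\sum_{t\le n}y(z_t)\,\mathbf 1\{\kappa(z_t)=i\},\qquad W=\sum_{i=1}^d|T_i| .
$$
Let $\hat v_i$ be the sign of $T_i$, or $\epsilon_i(z_1)$ if $T_i=0$. For late $t$, the source draws $z_t\sim D^{k_t(\hat v)}$.

Flipping $\epsilon_i(z_1)$ together with the signs $y(z_t)$, $t\le n$, for which $\kappa(z_t)=i$ preserves both $W$ and the law of $(\xi(z_t))_{t\le n}$. It flips only the coordinate $\hat v_i$. Hence $\hat v$ is uniform and independent of $W$.

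Because $d\le n$, we have $\mathbb ET_i^2=n/d$ and $\mathbb ET_i^4\le4(n/d)^2$. Hölder's inequality gives $\mathbb E|T_i|\ge\frac12\sqrt{n/d}$. Thus $\mathbb EW\ge\frac12\sqrt{nd}$, while $\mathbb EW^2\le nd$. By the Paley–Zygmund inequality,
$$
\Pr\big(W\ge\tfrac14\sqrt{nd}\big)\ge\tfrac1{16}.
$$

Independently of $W$, the code succeeds with probability at least $\delta/4$. On success, select a pair $(\mathbf j,\omega)$ that decodes to $\hat v$, using only $\hat v$ and the late values of $\chi$. Given these values and the first $n$ examples, the late losses of $h_{\hat v}$ are independent fair bits. So, with conditional probability at least $1/2$,
$$
\sum_{t>n,\ t\notin\mathbf j}\big(\tfrac12-\ell(h_{\hat v},z_t)\big)\ge0 .
$$
The corresponding sum over $t\le n$ equals $W/2$. Therefore, with probability at least $\frac1{16}\cdot\frac\delta4\cdot\frac12=\frac\delta{128}$, inequality (5) gives
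$$
\mathrm{Gap}\ge\frac{\sqrt{nd}}{8m}\ge\frac1{8\sqrt{30}}\min\big\{1,\sqrt{\Phi/m}\big\}.
$$
Since $8\sqrt{30}<44$, the proof is complete. ∎

### E.3 Proof of Corollary 3.5

Suppose that $x\,\tau_{\mathcal U}(x)\to0$, and fix $c$ and $\delta$. For every $\varepsilon>0$, we eventually have $m\,\tau_{\mathcal U}(\varepsilon m)\le\delta$. A union bound then gives $\Gamma\le c\varepsilon m$. Hence $\Phi=o(m)$ for fixed $b$. Since $\delta$ is arbitrary, Theorem 3.4(a) shows that compression implies generalization.

Conversely, suppose that $x\,\tau_{\mathcal U}(x)>\varepsilon$ for some $\varepsilon>0$ and arbitrarily large $x$. For such an $x$, take $m=\lceil x\rceil$. Some list then satisfies
$$
\Pr\Big(\max_{t\le m}I_t>x\Big)\ge1-e^{-\varepsilon}.
$$
Fix $\delta<\min\{1-e^{-\varepsilon},1/16\}$, $c=1$ and $b=0$. Then $\Gamma\ge x$, so $\Phi\ge m$. By Theorem 3.4(b), $\mathrm{Gap}\ge1/44$ with probability at least $\delta/128$, for arbitrarily large $m$. ∎
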